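# Uniform convergence and a sharp smoothness threshold for Legendre series modal regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The orthogonal series nonparametric modal regression (OSNMR) estimator maximizes a nonconcave kernel criterion with bandwidth $h$ over $k$ unrestricted coefficients. Wang and Zhao stated the $L^2$ rate $\sqrt{k/(nh^3)}+h^2+k^{-s}$ for every smoothness $s>0$. For the Legendre basis and $s>1/2$, we strengthen this to a weighted uniform bound for every global maximizer, of the same order up to logarithms. The result assumes a regular design, a uniformly separated mode, Lipschitz curvature and an explicit growth condition. Under one further bandwidth restriction, we prove asymptotic normality with an undersmoothing requirement weaker by a factor $\sqrt k/\log k$. The exponent $1/2$ cannot be lowered: for each $s<1/2$ there is an $s$-Hölder modal function whose $L^2$ estimation error exceeds $e^{\sqrt k}$ along admissible tuning sequences. A boundedness constraint restores the $L^2$ rate for all $s>0$ and any basis of bounded functions.

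**Keywords:** modal regression; Legendre series; uniform convergence; nonconvex M-estimation; logarithmic capacity

## 1. Introduction

Modal regression describes a response by its most likely value given the covariates. Linear models were studied by Lee [1], Kemp and Santos Silva [2], and Yao and Li [3]. Nonparametric methods include the density-based estimator of Chen et al. [4], the local polynomial estimator of Xiang and Yao [5], empirical risk minimization as in Feng et al. [6], and the B-spline estimator of Yang et al. [7]. Zhang et al. [8] developed inference through linear quantile regression.

Recently, Wang and Zhao [9] introduced the OSNMR estimator $\hat m_k$ and implemented it with Legendre polynomials. Their Theorem 1 states that

$$\|\hat m_k-m\|_{L^2}=O_p\Big(\sqrt{k/(nh^3)}+h^2+k^{-s}\Big),\tag{1.1}$$

and their Theorem 2 states pointwise asymptotic normality. Both proofs first localize the maximizer by an argmax theorem for fixed dimension. This step is delicate because the criterion is bounded. A polynomial of high degree can be enormous on a short interval at little cost, and may thereby fit better elsewhere.

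Existing uniform theory does not settle this issue. Belloni et al. [10] and Chen and Christensen [11] treat least squares series. The closest result we know is that of Cattaneo et al. [12], who allow nonconvex losses. They use locally supported bases, and their consistency result for nonconvex losses confines the coefficients to a box. Schmidt-Hieber and Zamolodtchikov [13] and Peng [14] bound uniform errors by perturbing a poor fit into a better one, but for the squared loss.

Our contributions, under the conditions of Section 4, are as follows.

- For $s>1/2$, we prove a weighted uniform version of (1.1), up to logarithms, for every unrestricted global maximizer in the Legendre basis (Theorem 1).
- With an additional bandwidth restriction, we obtain a sharper uniform rate in the interior and normal limits at a polynomially faster rate than [9] permits (Theorem 2).
- For every $s<1/2$, we show that (1.1) can fail exponentially (Theorem 3). Bounding the fit repairs it (Theorem 4).

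The main argument follows the perturbation principle of [13, 14]. We delete the large values of a polynomial, project the result back onto the polynomials, and bound the change by logarithmic capacity. This uses truncation by an outer function, a device from Hardy space theory; see Bourgain [15] and Kislyakov [16]. The noise is controlled on a Chebyshev partition, which Kane et al. [17] also used in robust polynomial regression.

Section 2 describes the model, Section 3 defines the estimators, and Section 4 states the results. Section 5 concludes. The proofs are in Appendix A.

## 2. Modal regression and Legendre series approximation

Consider the model

$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where $X_i\in[-1,1]$ and the conditional density $g(t\mid x)$ of the error has its mode at zero. The error may be skewed or heteroscedastic, and no moments are assumed.

Let $P_j$ be the Legendre polynomials, $\psi_j=(j+1/2)^{1/2}P_j$, and $\Psi_k=(\psi_0,\dots,\psi_{k-1})^\top$. These functions span the space $\mathcal P_k$ of polynomials of degree less than $k$. As in [9], $\gamma_k$ denotes the remainder of the Legendre expansion of $m$ after $k$ terms, and $\zeta_k^2=\sup_x\|\Psi_k(x)\|^2=k^2/2$. Boundary effects are described by the weight

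$$\rho(x)=\sqrt{1-x^2}+1/k.$$

## 3. Estimators and tuning parameters

For a kernel $\phi$, put $\phi_h(t)=\phi(t/h)/h$ and

$$Q_n(f)=\frac1n\sum_{i=1}^n\phi_h\{Y_i-f(X_i)\}.$$

The OSNMR estimator $\hat m_k$ is any global maximizer of $Q_n$ over $\mathcal P_k$.

**Remark 1.** *Under Conditions 1 and 3 below, a maximizer exists almost surely when $k\le n$. Along any divergent sequence of polynomials, $\limsup Q_n\le(k-1)\|\phi_h\|_\infty/n$, whereas interpolation at $k$ points achieves at least $k\|\phi_h\|_\infty/n$.*

We also consider a bounded version for an arbitrary basis of bounded functions. Given a fixed $B>\|m\|_\infty$, let $\mathcal B_k$ consist of the linear combinations $f$ of the first $k$ basis functions with $\|f\|_\infty\le B$. Let $\tilde m_k$ be any maximizer of $Q_n$ over $\mathcal B_k$.

The tuning parameters enter the results through

$$v_n=\sqrt{\frac{k}{nh^3}},\qquad r_n=\min\Big\{v_n,\Big(\frac{k\log n}{nh}\Big)^{1/4}\Big\},\qquad \delta_n=v_n+a_n.$$

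Here $a_n=k^{-s}$ if $\epsilon$ is independent of $X$, and $a_n=k^{-s}+h^2$ otherwise.

## 4. Asymptotic properties

We use the following conditions.

**Condition 1.** *The pairs $(Y_i,X_i)$ are i.i.d., and $X$ has a density $f_X$ on $[-1,1]$ that is bounded away from zero and infinity.*

**Condition 2.** *The density $g$ is bounded. For some $c_0>0$, $g(0\mid x)-g(t\mid x)\ge c_0\min(t^2,1)$ for all $t,x$. For some $t_0>0$, the first three derivatives of $g$ in $t$ exist and are bounded on $[-t_0,t_0]$, uniformly in $x$.*

**Condition 3.** *The kernel is a symmetric $C^2$ density with $|\phi^{(j)}(u)|\le C(1+|u|)^{-4}$ for $j=0,1,2$.*

**Condition 4.** *For some $s>0$, $\inf_{p\in\mathcal P_k}\|m-p\|_\infty=O(k^{-s})$.*

**Condition 5.** *The function $w(x)=-f_X(x)g''(0\mid x)$ is Lipschitz.*

**Condition 6.** *As $n\to\infty$, $k\to\infty$ and $(h+\sqrt k\,\delta_n)\log^{21}n\to0$.*

Condition 2 is a uniform form of the identification condition in [9], with three derivatives in place of four. Condition 3 covers the Gaussian kernel. Condition 4 holds for $s$-Hölder functions by Jackson's theorem. Condition 5 is not assumed in [9], but holds for the uniform design and independent errors simulated there.

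Condition 6 forces $s>1/2$. Up to logarithms, it combines the restriction $\zeta_k^2\log n/(nh^3)\to0$ of [9] with $h\to0$ and $ka_n^2\to0$. The powers of $\log n$ are not optimized.

**Theorem 1 (Uniform convergence of the OSNMR estimator).** *Under Conditions 1–6, there is a constant $C$ such that, with probability tending to one, every global maximizer satisfies*

$$|\hat m_k(x)-m(x)|\le C\Big\{h^2+\frac{\delta_n\log^{10}n}{\rho(x)^{1/2}}\Big\}\qquad\text{for all }x\in[-1,1].$$

*In particular, $\|\hat m_k-m\|_\infty=o_p(1)$. Moreover,*

$$\|\hat m_k-m\|_{L^2}=O_p(r_n+h^2+k^{-s}).$$

For the next result, define as in [9]

$$\boldsymbol H_k=-E\{g''(0\mid X)\Psi_k(X)\Psi_k(X)^\top\},\qquad \boldsymbol V_k=\|\phi'\|_{L^2}^2\,E\{g(0\mid X)\Psi_k(X)\Psi_k(X)^\top\}.$$

**Theorem 2 (Interior rate and asymptotic normality).** *Assume Conditions 1–6 and $k\log^{24}n/(nh^5)\to0$. For every compact interval $J\subset(-1,1)$,*

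$$\sup_{x\in J}|\hat m_k(x)-m(x)|=O_p\Big(\sqrt{\frac{k\log n}{nh^3}}+h^2+a_n\log k\Big).$$

*If also $\sqrt{nh^3/k}\,(h^2+a_n\log k)\to0$, then for each $x\in(-1,1)$,*

$$\frac{\sqrt{nh^3}\{\hat m_k(x)-m(x)\}}{[\Psi_k(x)^\top\boldsymbol H_k^{-1}\boldsymbol V_k\boldsymbol H_k^{-1}\Psi_k(x)]^{1/2}}\xrightarrow{d}N(0,1).$$

**Remark 2.** *For every $s>1/2$, the choices $k\asymp n^{2/(7s+2)}$ and $h\asymp n^{-s/(7s+2)}$ satisfy both growth conditions. The best rate in (1.1), namely $n^{-2s/(7s+2)}$, then holds uniformly on $J$ up to a factor $\log n$. Converting an $L^2$ bound by means of $\zeta_k$ would lose a factor $k$.*

*Multiplying this $k$ by $\log^2n$ and dividing $h$ by $\log n$ gives a centered normal limit at the same rate, up to logarithms. By comparison, the condition $\sqrt{nh^3}(h^2+k^{-s})\to0$ of [9] forces $v_n\gg n^{-(2s-1)/(7s)}$. For $s=1$, the exponent improves from $1/7$ to $2/9$.*

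**Theorem 3 (Divergence below smoothness one half).** *Let $0<s<1/2$ and $\mathcal K=\{2^{j!}:j\ge2\}$. There is an $s$-Hölder function $m$ on $[-1,1]$ with the following properties.*

*(i) $\|\gamma_k\|_{L^2}=O(k^{-s})$ for all $k$, and $\|\gamma_k\|_\infty=O(k^{-s})$ for $k\in\mathcal K$.*

*(ii) Assume Conditions 1–3, with $\epsilon$ independent of $X$. Let $k=k_n\in\mathcal K$, $k\to\infty$, $h\to0$ and $k^2\log n/(nh^3)\to0$. Then, with probability tending to one, every global maximizer satisfies*

$$\|\hat m_k-m\|_{L^2}\ge e^{\sqrt k}.$$

With a uniform design, normal errors and the Gaussian kernel, all six conditions of [9] hold along these sequences. Theorem 1 of [9] therefore needs an additional restriction for the global maximizer. The next result provides one, by a standard sieve argument of the kind in [18].

**Theorem 4 (The bounded estimator).** *Assume Conditions 1–3 and $h\to0$. For any basis of bounded functions and any sequence $k=k_n$,*

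$$\|\tilde m_k-m\|_{L^2}=O_p\Big(r_n+h^2+\inf_{f\in\mathcal B_k}\|f-m\|_{L^2}\Big).$$

No condition on $\zeta_k$ is needed here. In Theorems 1 and 4, the term $r_n$ never exceeds the stochastic term of (1.1), and it is of smaller order when $nh^5\log n=o(k)$.

## 5. Conclusions and discussion

Under the stated conditions, smoothness $1/2$ separates two behaviors of the unrestricted Legendre modal estimator. Above it, the estimator converges uniformly and admits normal limits at nearly the best rate in (1.1). Below it, even the $L^2$ error can diverge.

Several questions remain. We have not treated $s=1/2$, and Condition 6 leaves a logarithmic gap to the variance restriction of [9]. The threshold may be different for other bases. Finally, the theorems concern global maximizers, and we make no claim that the modal EM algorithm finds one.

## Appendix A

The positive constants $c,C$ may change between occurrences, and $n$ is large. Write $L=\log n$, $v=v_n$, $\delta=\delta_n$, and $\|\cdot\|_2=\|\cdot\|_{L^2}$. We identify $x$ with $\cos\theta$, and let $\mu$ be the arcsine law, which is $d\theta/\pi$ on $[0,\pi]$. Set

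$$\|f\|_*=\sup\rho^{1/2}|f|,\qquad \|f\|_\dagger=\int|f|\rho^{-1/2}dx,\qquad D_I(f)^2=\int_I\min(f^2,1)\,dx.$$

The functional $D_I$ satisfies the triangle inequality. For a deterministic function $p_0$, chosen in each proof, let

$$N_I(f)=(\mathbb P_n-\mathbb P)\big[1_I(X)\phi_h\{Y-p_0(X)-f(X)\}\big],$$

where $\mathbb P_n$ is the empirical law. We omit $I$ when $I=[-1,1]$.

**Lemma 1.** *Assume Conditions 1–3, and let $g_h=g*\phi_h$. For small $h$, $g_h(\cdot\mid x)$ has a unique maximizer $b_h(x)$, and $|b_h|\le Ch^2$. The function $\ell(x,t)=f_X(x)\{g_h(b_h(x)\mid x)-g_h(b_h(x)+t\mid x)\}$ satisfies*

$$c\min(t^2,1)\le\ell(x,t)\le C\min(t^2,1)\quad(t\in\mathbb R),\tag{A.1}$$

$$|\partial_t\ell(x,t)-w(x)t|\le C(h+|t|)|t|\quad(|t|\le c).\tag{A.2}$$

*Proof.* Split $g=g\chi+g(1-\chi)$, where $\chi$ is a smooth cutoff supported in $(-t_0,t_0)$ and equal to one on $[-3t_0/4,3t_0/4]$. On $|t|\le t_0/2$, the $j$th derivative of $\{g(1-\chi)\}*\phi_h$ is $O(h^{3-j})$ for $j\le2$. Taylor's formula for $g\chi$ then gives, on this interval,

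$$|g_h-g|+|g_h'-g'|\le Ch^2,\qquad |g_h''-g''|\le Ch.$$

Since $g'(0\mid x)=0$ and $g''(0\mid x)\le-2c_0$, the function $g_h$ is uniformly strongly concave on a fixed neighborhood of zero. It has a critical point $b_h=O(h^2)$ there. This proves (A.2), and (A.1) for small $t$. For the remaining $t$, symmetry of $\phi$ gives $g_h(t\mid x)\le g(0\mid x)-(c_0/2)\min(t^2,1)$, while $g_h(b_h\mid x)\ge g(0\mid x)-Ch^2$. □

Put $m_h=m+b_h$. Then $EQ_n(m_h)-EQ_n(f)=\int\ell(x,f-m_h)\,dx$. Note that $c\le w\le C$, and that $b_h$ is constant when $\epsilon$ is independent of $X$.

**Lemma 2.** *Assume Conditions 1–3. Fix an interval $I$ and a $d$-dimensional linear space $V$ of measurable functions. With probability at least $1-n^{-2d}$, for all $f_1,f_2\in V$,*

$$|N_I(f_1)-N_I(f_2)|\le C\sqrt{\frac{dL}{nh^3}}\min\{D_I(f_1-f_2),h\}+\frac{CdL}{nh}.$$

*Proof.* We have $\|\phi_h(\cdot-t)-\phi_h\|_2^2\le Ch^{-3}\min(t^2,h^2)$. As $g$ is bounded, the summands have second moment at most $Ch^{-3}\min\{D_I(f_1-f_2),h\}^2$. They are bounded by $U=C/h$.

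The kernel is a difference of two bounded monotone functions. By [18, Section 2.6], the class of summands therefore has covering numbers at most $(C/\eta)^{Cd}$ at radius $\eta U$, in the mean square norm of any probability measure.

Consider a subclass with second moments at most $\sigma^2$, where $U/\sqrt n\le\sigma\le U$. By [19, Corollary 5.1], its expected empirical supremum is at most $C(\sigma\sqrt{dL/n}+UdL/n)$. By Talagrand's inequality [20], the supremum obeys the same bound, with a larger $C$, with probability at least $1-n^{-3d}$. A union bound over $O(L)$ dyadic values of $\sigma$ finishes the proof. □

Take $p_0\in\mathcal P_k$. The inequality $Q_n(\hat m_k)\ge Q_n(p_0)$, together with (A.1) and Lemma 2, gives

$$cD(\hat m_k-m_h)^2\le CD(p_0-m_h)^2+Cv\sqrt L\,D(\hat m_k-p_0)+Cv^2L.$$

Hence, with probability tending to one, every maximizer satisfies

$$D(\hat m_k-m_h)^2\le C\{D(p_0-m_h)^2+v^2L\}.\tag{A.3}$$

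The next three lemmas are deterministic, with $4\le k\le n$. Let $\Pi$ be the orthogonal projection onto $\mathcal P_k$ for the measure $w\,dx$. Its kernel is $K(x,y)=\Psi_k(x)^\top\boldsymbol H_k^{-1}\Psi_k(y)$.

**Lemma 3.** *If $w$ is positive and Lipschitz, then $\|\Pi f\|_*\le C(\log k)\|f\|_*$. Moreover, for $x=\cos\theta$ and $y=\cos\theta'$,*

$$|K(x,y)|\le C\,\frac{\min(k,|\theta-\theta'|^{-1})+\log k}{\{\rho(x)\rho(y)\}^{1/2}}.\tag{A.4}$$

*Proof.* We use the following classical facts [21, Sections 4.5, 7.3 and 7.32]:

- $|P_j(\cos\theta)|\le\min\{1,(j\sin\theta)^{-1/2}\}$;
- $P_{k-1}(x)-P_k(x)=(1-x)P^{(1,0)}_{k-1}(x)$;
- $|P^{(1,0)}_{k-1}(\cos\theta)|\le C\min(k,k^{-1/2}\theta^{-3/2})$ for $\theta\le\pi/2$.

For $j\le k$ and all $\theta\in[0,\pi]$, they imply

$$|P_j|\le C\{(j+1)\rho\}^{-1/2},\qquad |P_k-P_{k-1}|\le C\theta(k\rho)^{-1/2}.\tag{A.5}$$

The unweighted kernel is

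$$K_0(x,y)=\sum_{j<k}\psi_j(x)\psi_j(y)=\frac k2\,\frac{(P_k-P_{k-1})(x)P_{k-1}(y)-P_{k-1}(x)(P_k-P_{k-1})(y)}{x-y}.$$

By parity we may assume $\theta+\theta'\le\pi$, so that $|x-y|\ge c(\theta+\theta')|\theta-\theta'|$. Then (A.5) gives (A.4) for $K_0$. Since $dy/\rho(y)\le d\theta'$, the unweighted projection $\Pi_0$ satisfies $\|\Pi_0f\|_*\le C(\log k)\|f\|_*$.

We pass to the weight $w$ by Korous's comparison argument [21, Section 7.1]. Put $f_y(z)=\{w(y)-w(z)\}K_0(y,z)$. The Lipschitz property and the last display give $\|f_y\|_*\le C\rho(y)^{-1/2}$. The reproducing property gives

$$w(y)\Pi f(y)=\Pi_0(wf)(y)+\int f_y\,\Pi f\,dz.$$

The integral is at most $C\|f_y\|_2\|f\|_2\le C\rho(y)^{-1/2}\|f\|_*$ in absolute value. This proves the operator bound. The identity $w(y)K(x,y)=K_0(x,y)+\Pi(f_y/w)(x)$ then proves (A.4). □

The following truncation lemma is the main step. Its hypothesis $k\lambda^2\le1$ is the source of the threshold $1/2$.

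**Lemma 4.** *Let $w$ be as in Lemma 3. Let $p\in\mathcal P_k$ satisfy $D(p)\le1$, and let $0<\lambda\le k^{-1/2}$. Define*

$$\tau=\lambda\rho^{-1/2},\quad A=\{|p|>\tau\},\quad S=\int_A\min(p^2,1)\,dx,\quad T=\frac S{\lambda^2}+\frac1k,$$

*and put $\bar p=p1_{A^c}$ and $q=\Pi\bar p$. Then*

$$\int\log^+|p|\,d\mu\le kS\le T,\tag{A.6}$$

$$\|q\|_*\le CL\lambda,\qquad\|q-\bar p\|_\dagger\le CL^3\lambda T.\tag{A.7}$$

*Proof. Step 1: Capacity.* Since $\tau\le1$, the set $\Gamma=\{x\in[-1,1]:|p(x)|\le1\}$ has length at least $2-S\ge1$. Let $\nu$ be its equilibrium measure. The Bernstein–Walsh and Pólya inequalities [22, Sections 5.5 and 5.3] state that

$$\log^+|p(x)|\le k\Big\{\int\log|x-y|\,d\nu(y)-\log\operatorname{cap}\Gamma\Big\},\qquad\operatorname{cap}\Gamma\ge|\Gamma|/4.$$

Also,

$$\int\log|x-z|\,d\mu(x)\ge-\log2\quad(z\in\mathbb C),\quad\text{with equality for }z\in[-1,1].\tag{A.8}$$

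Integration gives $\int\log^+|p|\,d\mu\le k\log\{2/(2-S)\}\le kS$. This proves (A.6).

On $A$, let $\xi=\min(|p|,1)/\tau\ge1$. With $\omega=\min(1,2\sin\theta/\rho)$, we have

$$1+2\log\xi\le\xi^2\omega+\log(1/\omega).$$

The first term on the right has $\mu$-integral over $A$ at most $S/\lambda^2$. The second vanishes when $\sin\theta\ge1/k$ and is otherwise at most $\log\{1/(k\sin\theta)\}$, so its integral is at most $C/k$. The function $u=\log^+(|p|/\tau)$ equals $\log\xi+\log^+|p|$ on $A$ and vanishes elsewhere. Therefore

$$\mu(A)+\int u\,d\mu\le CT.\tag{A.9}$$

*Step 2: Duality.* The first bound in (A.7) follows from Lemma 3. For the second, put $\varphi=\rho^{-1/2}\operatorname{sgn}(\bar p-q)$ and $r=\varphi-\Pi\varphi$. Then $\|r\|_*\le CL$ and

$$c\|q-\bar p\|_\dagger\le\int(\bar p-q)\varphi w\,dx=\int_{A^c}prw\,dx.\tag{A.10}$$

Regard functions of $x$ as even functions of $\theta\in[-\pi,\pi]$, and let a tilde denote the conjugate function. Define the odd functions

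$$R=\operatorname{sgn}(\sin\theta)\,rw,\qquad G=p\sin\theta.$$

For $1\le j\le k$, the function $\sin j\theta/\sin\theta$ belongs to $\mathcal P_k$ and so is orthogonal to $rw$. Thus the Fourier coefficients of $R$ vanish for $|j|\le k$, and $F=R+i\tilde R$ has only frequencies greater than $k$. The trigonometric polynomial $G$ has degree at most $k$, so $GF$ has only positive frequencies.

The outer function $\Omega=\exp(-u-i\tilde u)$ is bounded and analytic in the disc. Hence $\int GF\Omega\,d\theta=0$, and

$$2\int_{A^c}prw\,dx=\operatorname{Re}\int_{-\pi}^\pi GF\,(1_{A^c}-\Omega)\,d\theta.\tag{A.11}$$

On $A$ we have $|p\Omega|=\tau$. On $A^c$ we have $|p|\le\tau$ and $|1-\Omega|\le\min(2,|\tilde u|)$. Consequently,

$$|G(1_{A^c}-\Omega)|\le\lambda\rho^{1/2}\kappa,\qquad\kappa=1_A+\min(2,|\tilde u|)\le3.$$

Kolmogorov's inequality [23] states that $|\{|\tilde u|>t\}|\le C\|u\|_1/t$. Integrating it over $1/k\le t\le2$ and using (A.9) gives $\int\kappa\,d\theta\le CLT$.

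*Step 3: The size of $F$.* Write $\rho^{1/2}R=C_1Lf$ with $|f|\le1$. The weight $\rho=|\sin\theta|+1/k$ is 1-Lipschitz on the circle, so

$$\big|\cot\{(\theta-\theta')/2\}\big|\,\big|\rho(\theta)^{1/2}-\rho(\theta')^{1/2}\big|\le C\rho(\theta')^{-1/2}.$$

The integral formula for the conjugate function now gives

$$|\rho^{1/2}\tilde R-C_1L\tilde f|\le CL\int\rho^{-1}d\theta'\le CL^2.$$

Hence $\rho^{1/2}|F|\le CL(L+|\tilde f|)$. Zygmund's inequality [23] gives $\int e^{|\tilde f|}d\theta\le C$ for $|f|\le1$, and $|\tilde f|\le L+e^{|\tilde f|}/n$. The right side of (A.11) is therefore at most

$$C\lambda L\Big(L\int\kappa\,d\theta+\frac1n\Big)\le CL^3\lambda T.$$

With (A.10), this proves (A.7). □

For $1\le j\le k$, let $I_j=\{\cos\theta:(j-1)\pi/k\le\theta\le j\pi/k\}$, and let $\rho_j$ be the maximum of $\rho$ on $I_j$. Then $\rho\asymp\rho_j$ on $I_j$ and $|I_j|\asymp\rho_j/k$. Write $\|\cdot\|_{I_j}$ for the supremum norm on $I_j$, and $N_j=N_{I_j}$. Let $V_d$ be the space of algebraic polynomials in $\theta$ of degree less than $d$.

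By Markov's inequality, each $f\in V_d$ satisfies $|f|\ge\|f\|_{I_j}/2$ on a $\theta$-subinterval of relative length $1/(4d^2)$. Its image has length at least $c|I_j|/d^4$. Thus

$$\|f\|_{I_j}\le Cd^4|I_j|^{-1}\int_{I_j}|f|\,dx.\tag{A.12}$$

**Lemma 5.** *For $p\in\mathcal P_k$, there are numbers $M_j\ge0$ such that*

$$\sum_jM_j\le Ck\int\log^+|p|\,d\mu,\qquad\|p\|_{I_j}\le e^{2\pi+M_j}.$$

*Whenever $d\ge2M_j+20L$, $p$ is within $n^{-10}$ on $I_j$ of a member of $V_d$.*

*Proof.* The function $U(\zeta)=\log^+\{e^{-2\pi}|p(\cos\zeta)|\}$ is subharmonic. Let $M_j$ be its maximum on the disc of radius $\pi/k$ about $(j-1/2)\pi/k$. By the sub-mean inequality, $M_j$ is at most $Ck^2$ times the area integral of $U$ over the doubled disc. These doubled discs have bounded overlap.

Put $H(z)=z^kp\{(z+z^{-1})/2\}$, a polynomial. For $|y|\le2\pi/k$, we have $U(\theta+iy)\le\log^+|H(e^{i\theta-|y|})|$. Circle means of $\log^+|H|$ increase with the radius, so

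$$\int_{-\pi}^\pi U(\theta+iy)\,d\theta\le2\pi\int\log^+|p|\,d\mu.$$

Integration in $y$ bounds $\sum M_j$. The bound on $\|p\|_{I_j}$ holds by definition. By Cauchy's estimates, the Taylor polynomial of degree less than $d$ has error at most $2^{1-d}e^{2\pi+M_j}\le n^{-10}$ on $I_j$. □

We prove Theorem 4 first, because its conclusion is used in Theorem 1.

**Proof of Theorem 4.** Let $p_0$ minimize $\|f-m\|_2$ over $\mathcal B_k$. Put $\alpha=\|p_0-m_h\|_2$ and $p=\tilde m_k-p_0$. Boundedness and (A.1) give

$$c\|p\|_2^2\le C\alpha^2+N(p)-N(0).\tag{A.13}$$

By Lemma 2, $\|p\|_2=O_p\{\alpha+(kL/(nh))^{1/4}\}$. When $kL>nh$, this bound follows from boundedness alone.

For the other bound, let $\mathcal F_r$ consist of the functions in the span with $\|f\|_2\le r$ and $\|f\|_\infty\le2B$. It is the unit ball of a norm in dimension $k$, so it has $2^{-i}$-nets of size at most $(3\cdot2^i)^k$ in that norm. The summands for links between successive nets have variance at most $C4^{-i}r^2/h^3$ and are bounded by $C2^{-i}/h^2$. Bernstein's maximal inequality yields

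$$E\sup_{f\in\mathcal F_r}|N(f)-N(0)|\le C\sum_{i\ge1}2^{-i}\Big(r\sqrt{\frac{ik}{nh^3}}+\frac{ik}{nh^2}\Big)\le C(rv+v^2).$$

Take $r=2^jM(v+\alpha)$, with $j\ge1$ and $M$ large. By (A.13) and Markov's inequality, the probability that some maximizer has $r/2<\|p\|_2\le r$ is at most $C/(2^jM)$. Summing over $j$ gives $\|p\|_2=O_p(v+\alpha)$. Since $\|m_h-m\|_\infty\le Ch^2$, the theorem follows. □

**Proof of Theorem 1.** Choose $p_0\in\mathcal P_k$ such that $\gamma=m_h-p_0$ satisfies $\|\gamma\|_\infty\le Ca_n$. Put

$$p=\hat m_k-p_0,\qquad\lambda=L^9\delta.$$

Condition 6 gives $k\le n$, $nh^3\ge1$ and $L^5\lambda\sqrt k\to0$. By (A.3), $D(p)\le1$ with probability tending to one. Thus Lemma 4 applies, and we use its notation. In particular, $\|q\|_\infty\le CL\lambda\sqrt k\to0$. We compare the criterion at $p_0+p$ and $p_0+q$.

*Step 1: The population criterion.* On $A$, $\min(|p|,1)\ge\lambda/\sqrt2\gg a_n$. By (A.1),

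$$\int\{\ell(x,p-\gamma)-\ell(x,\bar p-\gamma)\}\,dx\ge cS.$$

For $t$ between $\bar p(x)$ and $q(x)$, (A.2) gives

$$\big|\partial_t\{\ell(x,t-\gamma)-wt^2/2\}\big|\le C\rho^{-1/2}\{a_n+L\lambda(h+L\lambda\sqrt k)\}.$$

Since $q$ is the projection of $\bar p$, we have $\int q^2w\le\int\bar p^2w$. Using (A.7), we obtain

$$\begin{aligned}\int\{\ell(x,p-\gamma)-\ell(x,q-\gamma)\}\,dx&\ge cS-C(L^{-6}+L^4h+L^5\lambda\sqrt k)\lambda^2T\\&=cS-o(1)\lambda^2T.\end{aligned}\tag{A.14}$$

*Step 2: Regular cells.* Let $M_j$ be the numbers of Lemma 5 for $p$. Those for $q$ all vanish, because $\|q\|_\infty\le1$. Call $j$ regular if $M_j\le1$. Put $d_0=\lceil20L+2\rceil$ and $B_0=e^{2\pi+1}+1$.

With probability tending to one, for all $j$ and all $f_1,f_2\in V_{d_0}$ bounded by $B_0$ on $I_j$,

$$|N_j(f_1)-N_j(f_2)|\le CL\sqrt{\frac{|I_j|}{nh^3}}\,\|f_1-f_2\|_{I_j}+Cn^{-9}.\tag{A.15}$$

To see this, take an $n^{-10}$-net, which has logarithmic cardinality $O(L^2)$, and apply Bernstein's inequality to each pair. The summands have variance at most $C|I_j|h^{-3}\|f_1-f_2\|_{I_j}^2$ and are bounded by $Ch^{-2}\|f_1-f_2\|_{I_j}$. The variance term dominates because $L^2/(nh|I_j|)\le CL^2k^2/(nh)\to0$. Passing from the net to all pairs costs at most $Cn^{-9}$.

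On each regular cell, apply (A.15) and (A.12) to the approximants of $p$ and $q$ from Lemma 5. This gives

$$\sum_{j\ \mathrm{regular}}|N_j(p)-N_j(q)|\le CL^5v\sum_{j\ \mathrm{regular}}\int_{I_j}|p-q|\rho^{-1/2}dx+Cn^{-8}.$$

On the part of $A$ in regular cells,

$$|p|\rho^{-1/2}\le p^2/\lambda\le C\min(p^2,1)/\lambda.\tag{A.16}$$

The sum of integrals is therefore at most $\|q-\bar p\|_\dagger+CS/\lambda\le CL^3\lambda T$. Regular cells contribute at most $CL^8v\lambda T+Cn^{-8}$.

*Step 3: Irregular cells.* By Lemma 5 and (A.6), there are at most $CkT$ irregular cells. The dimensions $d_j=\lceil2M_j+20L\rceil$ sum to at most $CLkT$ over these cells. Since $\int_{I_j}\rho^{-1}dx\le\pi/k$,

$$\sum_{j\ \mathrm{irregular}}D_{I_j}(p-q)^2\le C(S+kT\cdot L^2\lambda^2/k)\le CL^2\lambda^2T.$$

Lemma 2 holds simultaneously for all pairs $(I_j,V_d)$, except on an event of probability at most $k\sum_{d\ge1}n^{-2d}\to0$. We may therefore use it with the random dimensions $d_j$. The approximation errors from Lemma 5 are absorbed by its additive term. By the Cauchy–Schwarz inequality,

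$$\sum_{j\ \mathrm{irregular}}|N_j(p)-N_j(q)|\le C\sqrt{\frac{L^2kT}{nh^3}}\,L\lambda\sqrt T+\frac{CL^2kT}{nh}\le CL^2v\lambda T.$$

*Step 4: Conclusion.* We have $v\le L^{-9}\lambda$ and $\lambda^2T\ge1/n$. Steps 2 and 3 thus give $|N(p)-N(q)|=o(1)\lambda^2T$. By maximality and (A.14),

$$0\le Q_n(p_0+p)-Q_n(p_0+q)\le-cS+o(1)(S+\lambda^2/k),$$

where the $o(1)$ is deterministic. Hence $S\le\lambda^2/k$ for large $n$.

Lemma 5 and (A.6) now give $\sum M_j\le Ck^2S\le Ck\lambda^2\to0$, so every cell is regular. Since $p=q+\Pi(p1_A)$, the bounds (A.4), (A.7) and (A.16) yield

$$\|p\|_*\le CL\lambda+Ck\|p1_A\|_\dagger\le CL\lambda+CkS/\lambda\le CL^{10}\delta.\tag{A.17}$$

The events used do not depend on the choice of maximizer. As $\hat m_k-m=p-\gamma+b_h$, the pointwise bound follows. Its supremum is $O(h^2+L^{10}\delta\sqrt k)=o(1)$.

With probability tending to one, $\hat m_k$ is therefore also a maximizer over $\mathcal B_k$ for $B=\|m\|_\infty+1$. Theorem 4 gives the $L^2$ bound. □

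**Proof of Theorem 2.** Keep the preceding notation, and put $K_x=K(x,\cdot)$. By (A.4), uniformly in $x\in J$,

$$\|K_x\|_\infty\le Ck,\qquad\int|K_x|\rho^{-1}dy\le\frac Ck\sum_j\|K_x\|_{I_j}\le C\log k.\tag{A.18}$$

Define

$$\dot N(f)[u]=-(\mathbb P_n-\mathbb P)\big[\phi_h'\{Y-p_0(X)-f(X)\}u(X)\big],\qquad Z_n(x)=\dot N(0)[K_x].$$

Stationarity of $\hat m_k$ in the direction $K_x$ means that $\int\partial_t\ell(y,p-\gamma)K_x\,dy=\dot N(p)[K_x]$. By (A.2), (A.17) and (A.18),

$$p(x)=\Pi\gamma(x)+\dot N(p)[K_x]+O_p\{\delta(hL^{11}+\delta L^{21})\}$$

uniformly on $J$. The remainder is $o_p(\delta)$, and $|\Pi\gamma|\le Ca_n\log k$ on $J$ by Lemma 3.

Let $\dot N_j$ be the contribution of $I_j$ to $\dot N$. The summands of $\dot N_j(f)[u]-\dot N_j(0)[u]$ have variance at most $C|I_j|h^{-5}\|f\|_{I_j}^2\|u\|_{I_j}^2$ and are bounded by $Ch^{-3}\|f\|_{I_j}\|u\|_{I_j}$. The net argument for (A.15) therefore gives

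$$|\dot N_j(f)[u]-\dot N_j(0)[u]|\le CL\sqrt{\frac{|I_j|}{nh^5}}\,\|f\|_{I_j}\|u\|_{I_j}+Cn^{-9},$$

with probability tending to one, for all $j$ and all $f,u\in V_{d_0}$ bounded by $B_0$ on $I_j$.

Both $p$ and $K_x/\|K_x\|_\infty$ are bounded by one, so Lemma 5 provides approximants in $V_{d_0}$. Summing over cells with (A.17) and (A.18) gives

$$\sup_{x\in J}|\dot N(p)[K_x]-Z_n(x)|\le CL^{12}\delta\sqrt{\frac k{nh^5}}+Cn^{-7}=o(\delta).$$

Consequently,

$$\sup_{x\in J}|\hat m_k(x)-m(x)-Z_n(x)|\le C(h^2+a_n\log k)+o_p(\delta).\tag{A.19}$$

The summands of $Z_n(x)$ are bounded by $Ck/h^2$. Their variance is at most $Ck/h^3$, since $\int K_x^2w=K(x,x)\le Ck$. Moreover, $Z_n\in\mathcal P_k$ and $\|Z_n\|_\infty\le Ck^2/h^2$, so Markov's inequality bounds its Lipschitz constant by $Cn^5$. Bernstein's inequality on a grid of mesh $n^{-6}$ gives $\sup_J|Z_n|=O_p(v\sqrt L)$. With (A.19), this proves the uniform rate.

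Now fix $x\in(-1,1)$. Since $\|p_0-m\|_\infty\to0$, a change of variables gives, uniformly in $X$,

$$E[\phi_h'\{Y-p_0(X)\}^2\mid X]=h^{-3}\{g(0\mid X)\|\phi'\|_2^2+o(1)\}.$$

The corresponding conditional mean is bounded, and $g(0\mid X)\ge c_0$. Therefore $\operatorname{Var}Z_n(x)=\{1+o(1)\}\sigma_k^2(x)/(nh^3)$, where

$$\sigma_k^2(x)=\|\phi'\|_2^2\,E\{g(0\mid X)K_x(X)^2\}=\Psi_k(x)^\top\boldsymbol H_k^{-1}\boldsymbol V_k\boldsymbol H_k^{-1}\Psi_k(x).$$

We have $\sigma_k^2(x)\asymp K(x,x)\asymp K_0(x,x)\asymp k$, the last relation by Laplace's asymptotic formula for $P_j$ [21, Section 8.21]. Each term of the average $Z_n(x)$, divided by the standard deviation of $Z_n(x)$, is thus $O(\sqrt{k/(nh)})=o(1)$. Lindeberg's theorem applies. Under the undersmoothing condition, the right side of (A.19) is $o_p(v)$, which proves the normal limit. □

**Proof of Theorem 3.** *Step 1: The function.* Let $\nu_j=2^{j!}$, and define

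$$W_k=\sqrt k\,(P_{k+2}-P_k),\qquad m=\sum_{j\ge2}\nu_j^{-s}W_{\nu_j}.$$

From (A.5), parity and the identity $W_k'=\sqrt k(2k+3)P_{k+1}$, we obtain

$$|W_k(\cos\theta)|\le C\sqrt{\sin\theta},\qquad\Big|\frac d{d\theta}W_k(\cos\theta)\Big|\le Ck\sqrt{\sin\theta}.$$

Let $\eta$ be the maximum of the sine between $\theta$ and $\theta'$. Concavity gives $|x-y|\ge\eta|\theta-\theta'|/2$. Hence

$$|W_k(x)-W_k(y)|\le C\sqrt\eta\min(1,k|\theta-\theta'|)\le C\min\{1,(k|x-y|)^{1/2}\}.$$

Since $s<1/2$, summation over dyadic $k$ shows that $m$ is $s$-Hölder. Jackson's theorem then gives $\|\gamma_k\|_2=O(k^{-s})$. For $k=\nu_j$, the remainder $\gamma_k=\sum_{i\ge j}\nu_i^{-s}W_{\nu_i}$ is uniformly $O(k^{-s})$. This proves (i).

*Step 2: A fit that abandons the endpoints.* Let $k=\nu_j$ be large. Since $b_h$ is constant,

$$M=b_h+\sum_{i\le j}\nu_i^{-s}W_{\nu_i}$$

is a polynomial. It satisfies $\|m_h-M\|_\infty\le C/k$ and $M-k^{-s}W_k\in\mathcal P_k$. Recall that

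$$P_N(x)=2^{-N}\binom{2N}{N}\Big\{x^N-\frac{N(N-1)}{2(2N-1)}x^{N-2}+\cdots\Big\}.$$

The coefficients of $x^{k+2}$, $x^{k+1}$ and $x^k$ in $W_k$ are therefore of exact order $2^k$, zero, and $O(k2^k)$, respectively.

Set $b=1-2(\log k)/k$. Let $t_N(x)=x^N-(Nb^2/4)x^{N-2}+\cdots$ be the monic Chebyshev polynomial of $[-b,b]$, whose supremum norm there is $2^{1-N}b^N$. Matching coefficients gives $\alpha,\beta=O(k2^k)$ with $W_k-\alpha t_{k+2}-\beta t_k\in\mathcal P_k$. Thus

$$p_0=M-k^{-s}(\alpha t_{k+2}+\beta t_k)\in\mathcal P_k,$$

and $|M-p_0|\le Ckb^k\le C/k$ on $[-b,b]$. It follows that $D(m_h-p_0)^2\le C(\log k)/k$.

By assumption, $v^2L=o(1/k)$. So (A.3) shows that, with probability tending to one, the polynomial $R=M-\hat m_k$ satisfies

$$D(R)\le\sigma:=C\sqrt{(\log k)/k}$$

for every maximizer.

*Step 3: Such a fit must be large.* The polynomial $R$ has degree $k+2$ and leading coefficient at least $ck^{-s}2^k$. Factoring it and applying (A.8) gives

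$$\int\log|R|\,d\mu\ge\log(ck^{-s}).$$

On the other hand, $\int\log\sqrt{1-x^2}\,d\mu=-\log2$, so Jensen's inequality gives

$$2\int\log\min(|R|,1)\,d\mu-\log2\le\log\int\min(R^2,1)\sqrt{1-x^2}\,d\mu\le\log(\sigma^2/\pi).$$

Thus $\int\log\min(|R|,1)\,d\mu\le\log\sigma$. Because $s<1/2$,

$$\int\log^+|R|\,d\mu\ge\log(ck^{-s}/\sigma)\ge c\log k.$$

The set $\{|R|>1\}$ has length at most $\sigma^2$, and hence $\mu$-measure at most $C\sigma$. Therefore

$$\log\|R\|_\infty\ge c(\log k)/\sigma\ge c\sqrt{k\log k}.$$

Finally, $\|R\|_\infty\le\zeta_{k+3}\|R\|_2\le Ck\|R\|_2$ and $\|M-m\|_\infty=o(1)$. Hence $\|\hat m_k-m\|_2\ge e^{\sqrt k}$ for large $n$, which proves (ii). □
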